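# Fully-Scalable k-center with Outliers in Any Dimension: Constant Approximation in Constant Rounds with No Extra Centers or Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $k$-center problem with $z$ outliers (the $(k,z)$-center problem) in the Massively Parallel Computation (MPC) model with local space $O(n^\delta)$. Wu et al. (2025) gave an $O(\log^* n)$-approximation in $O(\log\log n)$ rounds. Their algorithm needs constant dimension and two assumptions on the outliers, and it exceeds both budgets $k$ and $z$. We give an $O(1)$-approximation in $O(1)$ rounds that opens at most $k$ centers, discards at most $z$ points, and makes no assumption on the outliers. It works in Euclidean space of any dimension. It is deterministic in dimension $O(\log n)$, and in higher dimension its only random step is an initial projection. The algorithm orders the points by approximate density and searches for a prefix of this order that is just coverable by $k$ centers. Each prefix is clustered by a rule that looks only a constant number of radii away from each point.

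## Introduction

The $k$-center problem asks for $k$ balls of the smallest common radius that cover a dataset. A few noisy points can determine this radius, so Charikar et al. (2001) introduced the $(k,z)$-center problem, in which $z$ points may be left uncovered.

Coreset methods solve this problem approximately in a constant number of MPC rounds (Malkomes et al. 2015; Ceccarello, Pietracaprina, and Pucci 2019; de Berg, Biabani, and Monemizadeh 2023). They all store $\Omega(k)$ points on one machine. A *fully-scalable* algorithm must instead work with local space $O(n^\delta)$ for every constant $\delta\in(0,1)$, however large $k$ and $z$ are.

For $z=0$ and constant dimension, Bateni et al. (2021) and Coy, Czumaj, and Mishra (2023) gave fully-scalable algorithms with $k(1+o(1))$ centers. Czumaj et al. (2025) achieved $k$ centers and constant rounds, with ratio $2+\epsilon$ in low dimension and $O(\log n/\log\log n)$ in high dimension. Czumaj et al. (2026) recently obtained constant ratio in constant rounds for $k$-median and $k$-means. They list $O(\log n/\log\log n)$ as the best known ratio for high-dimensional $k$-center in constant rounds.

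The closest work with outliers is that of Wu et al. (2025). In constant dimension and with constant probability, they obtain ratio $O(\log^* n)$ in $O(\log\log n)$ rounds. They open $k(1+o(1))+k\widetilde O(\log n)/\epsilon$ centers and discard $(1+\epsilon)z$ points. Their analysis assumes that $z\ge k\widetilde O(\log n)/\epsilon$ and that every outlier is far from every inlier.

### Our Contribution

We make the ratio and the number of rounds constant, meet both budgets, and remove the assumptions on the outliers and the dimension. There are three components.

- A **density-prefix search** reduces $(k,z)$-center to instances without outliers. It needs only approximate range counts and loses nothing in $k$ or $z$.
- A **contraction step** moves each point a short distance so that the data can be covered by smaller balls. Recursing on it gives a cheap fractional cover. The radii decrease geometrically, so the whole recursion is local.
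- A **center-selection step** rounds this cover with no excess centers. It uses $O(\log n)$ random bits, which can be fixed deterministically.

**Theorem 1.** *Let $\delta\in(0,1)$ be a constant. Given a set $P\subset\mathbb R^d$ of $n$ points and integers $k\ge1$ and $z\ge0$, an MPC algorithm outputs at most $k$ centers from $P$ and at most $z$ outliers that form an $O(\delta^{-3})$-approximate solution to the $(k,z)$-center problem. It uses $O(\delta^{-4})$ rounds, local space $O(n^\delta)$, total space $O(n^{1+\delta})+\widetilde O(nd)$, and polynomial local time. For $d=O(\log n)$ it is deterministic. For larger $d$ it succeeds with probability at least $1-1/n$.*

| Algorithm | Dimension | Ratio | Rounds | Centers | Outliers |
|---|---|---|---|---|---|
| Wu et al. (2025) | $O(1)$ | $O(\log^*n)$ | $O(\log\log n)$ | $k\widetilde O(\log n)/\epsilon$ | $(1+\epsilon)z$, under assumptions |
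| Czumaj et al. (2025) | $o(\frac{\log n}{\log\log n})$ | $2+\epsilon$ | $O(1)$ | $k$ | only $z=0$ |
| Czumaj et al. (2025) | any | $O(\frac{\log n}{\log\log n})$ | $O(1)$ | $k$ | only $z=0$ |
| Theorem 1 | any | $O(1)$ | $O(1)$ | $k$ | $z$ |

The absolute constants in Theorem 1 are large, and we do not optimize them.

## Preliminaries

Let $B(p,r)$ be the closed ball of radius $r$ around $p$, and let $\nu(S,S')=\max_{p\in S}\operatorname{dist}(p,S')$. The optimal radius $r^*$ is the minimum of $\nu(P',C)$ over $P'\subseteq P$ with $|P'|\ge n-z$ and $C\subset\mathbb R^d$ with $|C|\le k$. Each point has an identifier in $[n]$, which it keeps when it is moved. Moved points may share a position. For a finitely supported weight function $w\ge0$, we write $w(A)$ for its weight in $A$ and $|w|$ for its total weight.

A set is *$r$-separated* if its pairwise distances exceed $r$. Let $\pi(X,r)$ be the largest size of an $r$-separated subset of $X$. A *fractional $r$-cover* of $X$ is a weight function $w$ on $\mathbb R^d$ with $w(B(x,r))\ge1$ for all $x\in X$. Let $\tau(X,r)$ be the least total weight of such a cover. It is monotone and subadditive in $X$, and it is at least $1$ if $X\ne\emptyset$. We use three elementary facts.

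- **(F1)** $X$ splits into at most $\pi(X,r)$ parts of diameter at most $2r$. To see this, assign each point to its nearest point in a maximal $r$-separated subset.
- **(F2)** $\pi(X,2r)\le\tau(X,r)$, because the $r$-balls around $2r$-separated points are disjoint.
- **(F3)** If $S$ is a sum of pairwise independent indicators and has mean $\mu$, then $\Pr[S>0]\ge\mu/(1+\mu)$. This follows from Cauchy–Schwarz and $\mathbb E[S^2]\le\mu+\mu^2$.

**Definition 2.** A rule that assigns an output to each point of its input set is *$b$-local* if its output at $x$ is the same for any two inputs that contain $x$ and agree inside $B(x,b)$.

The output of such a rule at $x\in X$ can be found by running it on $X\cap B(x,b)$. Our rules treat $n$ as a fixed upper bound on the input size. They break ties by a fixed deterministic procedure.

**Computational Model.** Each machine stores, and sends or receives per round, $O(n^\delta)$ words. A word holds a coordinate or an $O(\log n)$-bit integer, and arithmetic on coordinates is exact. We are given an upper bound $\Delta$ on the aspect ratio of $P$, and $d$ and $\log\Delta$ are at most polynomial in $n$. Sorting, prefix sums and broadcasting on $\mathrm{poly}(n)$ items take $O(1/\delta)$ rounds deterministically, in linear total space (Goodrich 1999; Goodrich, Sitchinava, and Zhang 2011). The same then holds for summing by key and looking up values by key.

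Until the proof of Theorem 1 we assume $d=O(\log n)$. We set $\gamma=\delta/c_0$ for a large absolute constant $c_0$, and
$$h=\left\lceil \frac{3d}{\gamma\ln n}\right\rceil=O(1/\delta),\qquad \beta=1+2h^{3/2}.$$
The constants hidden in exponents $O(\gamma)$ are absolute, and $n$ is sufficiently large.

## Algorithm for MPC (k, z)-Center

We first show how to evaluate a local rule in MPC. We then construct a local rule that covers any set $Q$ within distance $O(r)$ using at most $\pi(Q,r)$ centers. If it opens more than $k$ centers, then $Q$ contains $k+1$ separated points. The final algorithm uses this certificate to decide which points to discard.

### Neighborhood-Collection Algorithm

We use a form of consistent hashing (Czumaj et al. 2022). Czumaj et al. (2024) applied it to range counting in MPC, and Czumaj et al. (2025) applied it to thin a point set. Our version adapts the randomly shifted grid of Filtser et al. (2025), with diagonal shifts as in Chan (1998).

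Given $b>0$, let $\ell=2h^{3/2}b/\sqrt d$. For $j\in[h]$, grid $j$ consists of the half-open cubes of side $\ell$ shifted by $(j\ell/h)(1,\dots,1)$. Let $\mathcal N_j(p)$ be the set of its cells at distance at most $b$ from $p$. Their union contains $B(p,b)$ and lies in $B(p,\beta b)$. Call grid $j$ *good for $p$* if $|\mathcal N_j(p)|\le n^\gamma$.

**Lemma 3.** *Every point has a good grid.*

*Proof.* Let $\lambda=d/(hb^2)$ and $F_j(t)=\sum_I e^{-\lambda\operatorname{dist}(t,I)^2}$, where $I$ ranges over the intervals of grid $j$ on one axis. Squared distances to a cell add over coordinates, so
$$|\mathcal N_j(p)|\le e^{\lambda b^2}\prod_{i=1}^d F_j(p_i).$$
The quantity $\sum_jF_j(t)$ is a sum of the unimodal function $u\mapsto e^{-\lambda\operatorname{dist}(u,[0,\ell])^2}$ over a progression of step $\ell/h$. It is therefore at most the maximum of this function plus $h/\ell$ times its integral:
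$$\sum_jF_j(t)\le1+\frac h\ell\left(\ell+\sqrt{\pi/\lambda}\right)\le h+2.$$
Since $\ln F\le F-1$, the average of $\ln|\mathcal N_j(p)|$ over $j$ is at most $\lambda b^2+2d/h=3d/h\le\gamma\ln n$. ∎

**Lemma 4.** *Given $Q\subseteq P$ and $b>0$, the following tasks can be done deterministically in $O(\delta^{-2})$ rounds and total space $n^{1+O(\gamma)}$.*

*(a) For each $p\in P$, compute an integer between $|Q\cap B(p,b)|$ and $|Q\cap B(p,\beta b)|$.*

*(b) Compute $\widehat Q\subseteq Q$ with $\nu(Q,\widehat Q)\le\beta b$ such that, for each $p\in\widehat Q$, the set $\widehat Q\cap B(p,b)$ has at most $n^\gamma$ points and is stored on one machine.*

*Proof.* We list $\mathcal N_j(p)$ by choosing an interval for each coordinate in turn, keeping the accumulated squared distance at most $b^2$. Every such partial choice extends to a cell, so the time per cell is polynomial. We stop once the list exceeds $n^\gamma$ cells.

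For (a), count the points of $Q$ in every nonempty cell of every grid. Each $p$ then sums the counts over $\mathcal N_j(p)$ for one good $j$.

For (b), make all points of $Q$ active and run stages $j=1,\dots,h$. In stage $j$, consider the active points for which grid $j$ is good. Add one of them to $\widehat Q$ from each cell of grid $j$ that contains any. Each added point $p$ then deactivates all points in the cells of $\mathcal N_j(p)$.

By Lemma 3 every point is eventually deactivated, so $\nu(Q,\widehat Q)\le\beta b$. Points added in different stages are more than $b$ apart. Hence, if $p$ is added in stage $j$, then $\widehat Q\cap B(p,b)$ consists of stage-$j$ points, at most one from each cell of $\mathcal N_j(p)$. The point $p$ looks them up by cell. Each stage takes $O(1/\delta)$ rounds. ∎

### Fractional-Cover Algorithm

Let $\theta=0.95$, $m=10^4$, and $N_i=16^{2^i}$ for $i\ge0$. Let $\mathrm{Avg}(Y)$ be the set of averages of $m$ points of $Y$, with repetition allowed. The linear program $\mathrm{LP}(Y,R)$ minimizes $|w|$ over fractional $R$-covers of $Y$ supported on $\mathrm{Avg}(Y)$. Its dual maximizes $|\mu|$ over weights $\mu$ on $Y$ with $\mu(B(c,R))\le1$ for all $c\in\mathrm{Avg}(Y)$. Both have size polynomial in $|Y|$. The next lemma, in the style of Bădoiu and Clarkson (2003), shows that these candidate centers suffice.

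**Lemma 5.** *Every nonempty $A\subseteq Y$ that lies in a ball of radius $R$ also lies in $B(c,1.01R)$ for some $c\in\mathrm{Avg}(Y)$. Hence $\mathrm{LP}(Y,1.01R)$ has value at most $\tau(Y,R)$.*

*Proof.* Place the origin at the center of the smallest ball containing $A$. The origin lies in the convex hull of $A$. So for every vector $v$, some $a\in A$ has $\langle v,a\rangle\le0$, and then $\|v+a\|^2\le\|v\|^2+R^2$. Starting from $v=0$ and repeating $m$ times gives an average $c$ with $\|c\|\le R/\sqrt m=0.01R$. For the second claim, replace each ball of an optimal fractional cover in this way. ∎

Algorithm 1 classifies each point by the cost of covering its neighborhood. A point stays in place if its neighborhood already has a moderately cheap cover by smaller balls. Otherwise it moves to a location near which every cheap cover must put weight. The geometric reason is that two balls with distant centers intersect inside a smaller ball. Andoni and Razenshteyn (2015) use a similar radius reduction for dense clusters in data-dependent hashing.

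**Algorithm 1: Contract$(X,\rho)$**

*Output:* classes $X_0,X_1,\dots$ that partition $X$, and a new position $\varphi(x)$ for each $x\in X$.

For each $x\in X$:

1. Let $Y_x=X\cap B(x,8\rho)$ and $Y'_x=X\cap B(x,4\rho)$.
2. Let $w_x$ be an optimal solution of $\mathrm{LP}(Y_x,1.01\rho)$. Put $x$ in $X_i$ for the least $i$ with $|w_x|\le N_i$.
3. Let $\mu_x$ be an optimal dual solution of $\mathrm{LP}(Y'_x,\theta\rho)$.
4. If $|\mu_x|\le2N_i^2$, then $x$ *stays*: $\varphi(x)=x$.
5. Otherwise $x$ *moves*: $\varphi(x)$ is the point $c$ in the support of $w_x$ that maximizes $\mu_x(B(c,1.01\rho))$.

**Lemma 6.** *Let $\tau=\tau(X,\rho)$. For every $i$:*

*(a) $\|\varphi(x)-x\|\le6\rho$ for all $x\in X_i$;*

*(b) $X_i$ splits into at most $4\tau/\sqrt{N_i}$ parts of diameter at most $36\rho$;*

*(c) $\tau(\varphi(X_i),\theta\rho)\le3N_i^2\,\tau$.*

*Proof.* Write $N=N_i$.

(a) Suppose that $x$ moves. Since $w_x$ covers $Y'_x$, we have $\sum_c w_x(c)\,\mu_x(B(c,1.01\rho))\ge|\mu_x|>2N^2$. As $|w_x|\le N$,
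$$\mu_x\big(B(\varphi(x),1.01\rho)\big)>2N.\tag{1}$$
In particular this ball meets $Y'_x$, so $\|\varphi(x)-x\|\le5.01\rho$.

(b) Every $x\in X_i$ has $|w_x|\ge\sqrt N/4$. For $i\ge1$ this holds because $|w_x|>N_{i-1}=\sqrt N$, and for $i=0$ because $|w_x|\ge1$. Fix an optimal fractional $\rho$-cover of $X$. Its restriction to $B(x,9\rho)$ covers $Y_x$, so by Lemma 5 it has weight at least $|w_x|$. These balls are disjoint for $18\rho$-separated points. Thus $\pi(X_i,18\rho)\le4\tau/\sqrt N$, and (F1) applies.

(c) By (F1) and (F2), $X_i$ splits into at most $\tau$ parts of diameter at most $4\rho$. It suffices to show that $\tau(\varphi(D),\theta\rho)\le2N^2+2N$ for each part $D$.

If some $x\in D$ stays, then $D\subseteq Y'_x$. By LP duality, $D$ has a fractional $\theta\rho$-cover of weight at most $2N^2$. This covers all staying points of $D$.

For the moving points, fix any $x_0\in D$ and let $w=w_{x_0}$, so that $|w|\le N$. Suppose $x\in D$ moves to $c$, and put $A=Y'_x\cap B(c,1.01\rho)$. Consider any $c'$ with $\|c-c'\|>\theta\rho$. Each $a\in A\cap B(c',1.01\rho)$ satisfies
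$$\Big\|a-\frac{c+c'}2\Big\|^2=\frac{\|a-c\|^2+\|a-c'\|^2}2-\frac{\|c-c'\|^2}4\le\Big(1.01^2-\frac{0.95^2}4\Big)\rho^2<(0.9\rho)^2.$$
By Lemma 5, $A\cap B(c',1.01\rho)$ lies in a ball of radius $0.909\rho\le\theta\rho$ centered in $\mathrm{Avg}(Y'_x)$. By dual feasibility, its $\mu_x$-weight is at most $1$.

Since $A\subseteq Y'_x\subseteq Y_{x_0}$, the function $w$ is a fractional $1.01\rho$-cover of $A$. Therefore
$$\mu_x(A)\le\sum_{c'}w(c')\,\mu_x\big(A\cap B(c',1.01\rho)\big)\le w(B(c,\theta\rho))\,\mu_x(A)+N.$$
With (1), this gives $w(B(c,\theta\rho))\ge1/2$. So the single function $2w$ is a fractional $\theta\rho$-cover of the new positions of all moving points of $D$. ∎

Algorithm 2 recurses on each contracted class. It then uses part (b) to recover the loss in part (c). The recovery is a deterministic, fractional version of iterative sampling (Ene, Im, and Moseley 2011).

**Algorithm 2: FC$(X,\rho,L)$**

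*Output:* weights $y:X\to[0,1]$.

1. If $L=0$, return $y\equiv1$.
2. Run Contract$(X,\rho)$. Perform steps 3–5 for each nonempty class $X_i$.
3. Let $y_i=\mathrm{FC}(\varphi(X_i),\theta\rho,L-1)$. Return each point, with its weight, to its position in $X$.
4. Let $q_j=N_i^{(j-13)/4}$ for $j\in[13]$. Let $A_1=X_i$, and for $j\in[12]$ let
$$A_{j+1}=\{x\in A_j:\ q_j\,y_i(A_j\cap B(x,36\rho))<1\}.$$
5. For $x\in X_i$, set $y(x)=q_j\,y_i(x)$, where $j$ is the largest index with $x\in A_j$.

**Lemma 7.** *Let $|X|\le n$. The rule $\mathrm{FC}(X,\rho,L)$ is $9040\rho$-local. Its output $y$ is a fractional $960\rho$-cover of $X$, and $|y|\le(60+n5^{-L})\,\tau(X,\rho)$.*

*Proof.* We use induction on $L$. The case $L=0$ holds because $\tau(X,\rho)\ge1$ for nonempty $X$. Let $L\ge1$ and $\tau=\tau(X,\rho)$.

*Covering.* Let $x\in X_i$. By induction and Lemma 6(a), $y_i$ has weight at least $1$ within distance $960\theta\rho+12\rho=924\rho$ of $x$. If all points of $X_i\cap B(x,924\rho)$ lie in $A_{13}$, then $y=y_i$ on them and we are done. Otherwise one of them, say $x'$, lies in $A_j\setminus A_{j+1}$ for some $j\le12$. Since $y\ge q_jy_i$ on $A_j$, we get $y(B(x',36\rho))\ge1$. This ball lies in $B(x,960\rho)$.

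*Weight.* Let $M=60+n5^{-(L-1)}$. By induction and Lemma 6(c), $|y_i|\le3MN_i^2\tau$. Let $V$ be a part from Lemma 6(b). If $V$ contains a point $x\in A_{j+1}$, then $V\subseteq B(x,36\rho)$, so $y_i(A_j\cap V)<1/q_j$. Hence $q_{j+1}\,y_i(A_{j+1}\cap V)\le N_i^{1/4}$ for every $V$ and every $j\le 12$. It follows that
$$y(X_i)\le N_i^{-3}|y_i|+12N_i^{1/4}\cdot\frac{4\tau}{\sqrt{N_i}}\le\Big(\frac{3M}{N_i}+\frac{48}{N_i^{1/4}}\Big)\tau.$$
We have $\sum_i1/N_i\le1/15$ and $\sum_iN_i^{-1/4}\le1$. Thus $|y|\le(M/5+48)\tau=(60+n5^{-L})\tau$.

*Locality.* The value $y(x)$ is determined by the points $x'\in X_i$ within $12\cdot36\rho=432\rho$ of $x$, together with their values $y_i(x')$. By induction, $y_i(x')$ is determined by the points of $\varphi(X_i)$ within $9040\theta\rho=8588\rho$ of $\varphi(x')$. Before moving, such points lie within $8600\rho$ of $x'$. The class and new position of a point are determined by the points within $8\rho$ of it. The total radius is $(432+8600+8)\rho=9040\rho$. ∎

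### Center-Selection Algorithm

Lemma 7 loses a constant factor in the number of centers, and we must remove it. An isolated group of points receives exactly one center. Everywhere else, enlarging the radius halves the number of centers needed, and this saving pays for the rounding.

Let $T=2^{14}$, and let $H$ be the power of two in $[256n,512n)$. Draw $g_1,\dots,g_{T+2}:[n]^2\to\{0,\dots,H-1\}$ independently from a 3-wise independent family with uniform values. Truncated random quadratic polynomials over a field of characteristic two give such a family. A uniform *seed* of $O(\log n)$ bits specifies all these functions. Step 4 below uses min-hashing (Broder 1997).

**Algorithm 3: CS$(Q,r)$**

*Output:* a set $C\subseteq Q$ of opened centers.

1. Join points of $Q$ at distance at most $r$. In each connected component of Euclidean diameter at most $2r$, open the point with the least identifier. Let $Q'$ be the union of the other components. The remaining steps involve only $Q'$.
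2. Let $y=\mathrm{FC}(Q',r,\lceil\log_5n\rceil)$. Give each $p\in Q'$ exactly $\lceil ny(p)\rceil$ *copies*, each named by the identifier of $p$ and an index in $[n]$.
3. For $j=1,\dots,T$, simultaneously open every point that has a copy $c$ with $g_j(c)=0$ and is *eligible*, meaning farther than $16r$ from all points opened in earlier iterations.
4. Give each copy $c$ the *rank* $\min\{g_{T+1}(c),g_{T+2}(c)\}$. Each $p\in Q'$ with no center from step 3 within $979r$ picks a copy of least rank in $B(p,961r)$ and opens its point.

**Lemma 8.** *Let $K=3\cdot10^5$. For every seed, Algorithm 3 is $Kr$-local and $\nu(Q,C)\le979r$. For a uniform seed, $\mathbb E|C|\le\pi(Q,r)$.*

*Proof.* By Lemma 7, every ball $B(p,960r)$ with $p\in Q'$ contains at least $n$ copies. So step 4 is well defined, and the bound on $\nu(Q,C)$ follows.

Step 1 is $3r$-local. Indeed, if the component of $p$ in $Q\cap B(p,3r)$ has diameter at most $2r$, then it is the whole component of $p$ in $Q$. Otherwise $p\in Q'$. Steps 2, 3 and 4 add at most $9040r$, $16Tr$ and $(979+961)r$ to the radius of dependence. The sum is less than $Kr$.

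Let $Z$ be a maximal $r$-separated subset of $Q$, and let $\kappa=|Z\cap Q'|$. Each point of $Q$ is within $r$ of a point of $Z$, which lies in the same component. So step 1 opens at most $|Z|-\kappa$ centers. It remains to show, for $Q'\ne\emptyset$, that steps 3 and 4 open at most $\kappa$ centers in expectation. Since $\tau(Q',r)\le\kappa$, Lemma 7 gives $|y|\le61\kappa$. There are thus at most $62n\kappa$ copies.

*Step 3.* Let $p\in Q'$, and let $v\in Z$ be within $r$ of $p$. The component of $p$ is not contained in $B(v,r)$, so some edge leaves this ball. The outer endpoint of that edge is within $r$ of a point $v'\in Z\setminus\{v\}$. Thus $B(p,4r)$ contains two points of $Z\cap Q'$. It follows that $\pi(Q',8r)\le\kappa/2$. By (F1), $Q'$ splits into at most $\kappa/2$ parts of diameter at most $16r$.

Fix a part with $a$ copies. Let $S_j$ count the copies $c$ of its eligible points in iteration $j$ that have $g_j(c)=0$. Conditioned on the earlier iterations, $S_j$ has mean at most $a/H$. Applying (F3) under this conditioning and averaging gives $\mathbb E S_j\le(1+a/H)\Pr[S_j>0]$. The events $S_j>0$ are disjoint, because an opened point makes its whole part ineligible. So the part opens at most $1+a/H$ points in expectation. The total over all parts is at most $\kappa/2+62n\kappa/H\le3\kappa/4$.

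*Step 4.* Fix $v\in Z\cap Q'$. Let $A$ and $A'$ be the sets of copies in $B(v,960r)$ and $B(v,962r)$, respectively. Suppose a point of $B(v,r)$ picks a copy $c$. Then $c\in A'$, and two independent events occur.

The first event is that no copy in $A'$ is hashed to $0$ by any of $g_1,\dots,g_T$. Otherwise some center from step 3 would lie within $16r$ of that copy, and hence within $979r$ of the picking point. By (F3), this event has probability at most $(1+|A'|/H)^{-T}\le H/(T|A'|)$.

The second event is that no copy in $A$ has smaller rank than $c$. The rank of $c$ equals a given value $u$ with probability at most $2/H$. Condition on the two hash values of $c$. Under each of $g_{T+1}$ and $g_{T+2}$, the values of the other copies remain uniform and pairwise independent. Also $|A\setminus\{c\}|\ge n/2$. By (F3), the second event has probability at most
$$\sum_{u\ge0}\frac2H\Big(1+\frac{un}{2H}\Big)^{-2}\le\frac2H\Big(1+\frac{2H}n\Big)\le\frac6n.$$

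Summing over $c\in A'$, the points of $B(v,r)$ pick at most $6H/(Tn)\le1/4$ distinct copies in expectation. These $\kappa$ balls cover $Q'$, so step 4 contributes at most $\kappa/4$. ∎

**Lemma 9.** *Let $\alpha=\beta K+979$. Given $Q\subseteq P$ and $r>0$, we can deterministically compute $C\subseteq Q$ with $\nu(Q,C)\le\alpha r$ and $|C|\le\pi(Q,r)$. This takes $O(\delta^{-2})$ rounds, total space $n^{1+O(\gamma)}$, and polynomial local time.*

*Proof.* Apply Lemma 4(b) with $b=Kr$. By locality, the machine of $p\in\widehat Q$ can decide, for any seed, whether $\mathrm{CS}(\widehat Q,r)$ opens $p$. It does so by running the algorithm on at most $n^\gamma$ points. The recursion has $O(\log n)$ levels, and each point belongs to one call per level. So this takes time and space $n^{O(\gamma)}$, which is $O(n^\delta)$ when $c_0$ is large enough.

We fix the seed by the method of conditional expectations, $\lfloor\gamma\log_2n\rfloor$ bits at a time (as in Censor-Hillel, Parter, and Schwartzman 2017). For each value of the next block, each $p$ counts the completions of the seed under which it is opened. There are polynomially many completions, and they are enumerated in the same space. We sum the counts over $p$ and keep a value with the least sum.

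After $O(1/\gamma)$ blocks, each taking $O(1/\delta)$ rounds, the seed is fixed. By Lemma 8, $|C|\le\pi(\widehat Q,r)\le\pi(Q,r)$ and $\nu(Q,C)\le\beta Kr+979r$. ∎

### Density-Prefix Algorithm

We now decide which points to discard. Preferring dense balls, and charging uncovered clusters to them, goes back to the greedy algorithm of Charikar et al. (2001). That algorithm updates its counts after each of $k$ steps. Jiang and Zhou (2026) remove low-density points in one step, but their analysis assumes that every optimal cluster has at least $3z$ points. We compute densities once, only approximately, and need no such assumption.

Let $\sigma^*$ be the least $\sigma$ such that some $n-z$ points of $P$ split into at most $k$ sets of diameter at most $\sigma$. Clearly $\sigma^*\le2r^*$.

We use the following *boundary search*. Suppose the integers in an interval of polynomial length are labeled yes or no, with yes at the left end and no at the right end. Evaluate $\lceil n^\gamma\rceil$ evenly spaced labels in parallel, and recurse between a yes and a no that are consecutive among the known labels. After $O(1/\gamma)$ phases, this finds a yes at some $t$ and a no at $t+1$. The labels need not be monotone.

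**Algorithm 4: Prefix$(P,k,z,r)$**

*Output:* a solution $(C,P')$, or "FAIL".

1. By Lemma 4(a), compute $\omega(p)$ with $|P\cap B(p,r)|\le\omega(p)\le|P\cap B(p,\beta r)|$ for all $p\in P$.
2. Sort $P$ as $p_1,\dots,p_n$ by non-increasing $\omega$. Let $P_t=\{p_1,\dots,p_t\}$ and $R=(2\beta+1)r$.
3. For $t\in[n]$, let $C_t$ denote the output of Lemma 9 on $(P_t,R)$. The label of $t$ is yes if and only if $|C_t|\le k$. Label $0$ yes and $n+1$ no. By boundary search, find a yes at $t$ and a no at $t+1$.
4. Apply Lemma 4(a) with $Q=P_t$ and $b=(\beta+1)r$. Let $P'$ be the set of points with a positive count.
5. If $|P'|\ge n-z$, return $(C_t,P')$. Otherwise return "FAIL".

Note that $t\ge1$, since $|C_1|\le1\le k$.

**Lemma 10.** *Any solution returned by Algorithm 4 has $|C_t|\le k$ and $\nu(P',C_t)=O(\beta^2r)$. If $r\ge\sigma^*$, the algorithm does not fail.*

*Proof.* The bound $|C_t|\le k$ holds by the choice of $t$. Also,
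$$\nu(P',C_t)\le\nu(P',P_t)+\nu(P_t,C_t)\le\beta(\beta+1)r+\alpha R=O(\beta^2r).$$

Now let $r\ge\sigma^*$ and $U=\{p\in P:\operatorname{dist}(p,P_t)\le(\beta+1)r\}$. Since $U\subseteq P'$, it suffices to show that $|U|\ge n-z$. This is clear if $t=n$, so assume $t<n$ and put $\lambda=\omega(p_{t+1})$.

Lemma 9 gives $\pi(P_{t+1},R)\ge|C_{t+1}|\ge k+1$. Hence $P_t$ contains an $R$-separated set $W$ of $k$ points. For $w\in W$, let $E_w=P\cap B(w,\beta r)$. Each $E_w$ lies in $U$ and has at least $\omega(w)\ge\lambda$ points. Different sets $E_w$ are more than $r$ apart.

Fix disjoint, possibly empty clusters $D_1,\dots,D_k\subseteq P$ of diameter at most $r$ and total size $n-z$. Suppose exactly $u$ of them are not contained in $U$. Each of these contains a point $p\notin P_t$, so its size is at most $|P\cap B(p,r)|\le\omega(p)\le\lambda$. Thus $U$ contains at least $n-z-u\lambda$ points of the clusters.

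A cluster that meets some $E_w$ is contained in $U$, and it meets no other $E_{w'}$. So at most $k-u$ of the sets $E_w$ meet a cluster. At least $u$ of them meet no cluster, and they supply at least $u\lambda$ further points of $U$. Hence $|U|\ge n-z$. ∎

*Proof of Theorem 1.* If $n-z\le k$, open any $\min\{k,n\}$ points and discard the rest. Otherwise $\sigma^*$ is at least the minimum distance in $P$.

First let $d=O(\log n)$. Let $r_0$ be twice the largest distance from a fixed point of $P$ to the other points, and let $r_i=2^{-i}r_0$. Then $r_0\ge\sigma^*$, and $r_I<\sigma^*$ for $I=\lceil\log_2(4\Delta)\rceil$. Label $i<I$ yes if and only if Algorithm 4 succeeds with $r=r_i$, and label $I$ no. By Lemma 10, the label of $0$ is yes, and a no at $i$ implies $r_i<\sigma^*$. Boundary search therefore finds a successful radius $r_i<2\sigma^*$. The resulting solution has at most $k$ centers, at most $z$ outliers, and radius $O(\beta^2\sigma^*)=O(\delta^{-3}r^*)$.

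Each of the two nested searches has $O(1/\delta)$ phases, and Lemmas 4 and 9 take $O(\delta^{-2})$ rounds. The total is $O(\delta^{-4})$ rounds. At most $O(n^{2\gamma})$ calls run at once, so the total space is $n^{1+O(\gamma)}$. This is $O(n^{1+\delta})$ when $c_0$ is large enough. No step uses randomness.

For larger $d$, we first apply the Johnson–Lindenstrauss lemma in the form of Achlioptas (2003). With probability at least $1-1/n$, a suitably scaled random sign matrix with $O(\log n)$ rows multiplies every distance in $P$ by a factor in $[1,2]$. We compute the projection by looking up and summing $O(nd\log n)$ products, in $O(1/\delta)$ rounds. The projection at most doubles $\sigma^*$ and $\Delta$, and it shrinks no distance. So the solution for the projected points, read on the original points, has radius $O(\delta^{-3}r^*)$. ∎

## Conclusion

Euclidean $(k,z)$-center admits a fully-scalable $O(1)$-approximation in $O(1)$ rounds, in any dimension and within both budgets. Two questions remain. One is whether the ratio can be made small in high dimension. The other is whether a constant ratio is possible with polylogarithmic local space $s$ in $O(\log_s n)$ rounds.
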